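\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}

\title{Optimal Expected Complexity of Cubic Regularisation under Probabilistically Accurate Function and Derivative Evaluations:\\ a $\sqrt{\log}$ Law at Probability One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random second-order models are needed to reach an approximate second-order critical point of a nonconvex function with Lipschitz continuous Hessian. Each model, its function value included, is accurate with conditional probability at least $p$ and is arbitrary otherwise. Stochastic analyses of cubic regularisation multiply the deterministic order $\epsilon^{-3/2}$ by a factor that has a pole at $p=1/2$ or earlier. We determine the best possible factor. Uniformly for $p\ge p_0>1/3$, the minimax expected number of models is
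\[
\Theta\Big(\epsilon^{-3/2}\sqrt{\log\big(1+\min\{1/\epsilon,\;1/(2p-1)_+\}\big)}\Big).
\]
The deterministic order is attainable if and only if $p>1/2$. As $p$ decreases to $1/2$, the cost grows only as $\sqrt{\log(1/(2p-1))}$, and for $1/3<p\le1/2$ the complexity is $\Theta(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$. The upper bound is attained by a cubic regularisation method with heavy-tailed random restarts. The lower bound holds for every randomised method, even if the accurate models are exact.
\end{abstract}

\noindent\textbf{Keywords.} Cubic regularisation methods; probabilistic models; inexact function evaluations; second-order complexity; lower complexity bounds.

\section{Introduction}

Cubic regularisation methods address the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n}f(x),
\end{equation}
where $f$ is possibly nonconvex, its Hessian is Lipschitz continuous with constant $L$, and $f(x_0)-\inf f\le\Delta$. With exact evaluations they reach a point such that
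\begin{equation}\label{target}
\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\sqrt{L\epsilon}\,I
\end{equation}
in $O(T)$ iterations \cite{NP}, where
\[
T=\Delta\sqrt L\,\epsilon^{-3/2}.
\]
No method does better in the worst case \cite{CDHS}.

When derivatives are sampled, it is customary to assume that each model is accurate with probability at least $p$, conditionally on the past, and to assume nothing about the inaccurate models. Cartis and Scheinberg \cite{CS} obtain in this way an expected first-order bound of order $\epsilon^{-3/2}$ for $p>1/2$, with the factor $2p/(2p-1)^2$. Bellavia and Gurioli \cite{BG} do so under implementable accuracy requirements for $p>2/3$, with the factor $3p/((3p-2)(2p-1))$. Both works evaluate $f$ exactly. Second-order complexity with estimated function values is left as an open problem in \cite{BG}.

We let the function value fail together with the derivatives, and ask what the factor depending on $p$ really is. The answer, for $p$ bounded away from $1/3$ from above, is
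\begin{equation}\label{phi}
\varphi(p,T)=\sqrt{\log\Big(1+\min\Big\{T,\frac1{(2p-1)_+}\Big\}\Big)}.
\end{equation}

The square root comes from a balance between two costs, which we describe informally for $p\le1/2$. A method may find itself on a long descent path whose function values it cannot confirm. If it takes $\mu$ samples per step before committing to the path, the path is spurious with probability about $e^{-\mu}$. It must then decide when to give the path up. Since true paths may have any length up to $T$, the best randomised rule wastes a factor of about $(\log T)/\mu$. The sum $\mu+(\log T)/\mu$ is smallest at $\mu=\sqrt{\log T}$.

Sections 1.1 and 1.2 discuss earlier work and list our results. Section 2 gives the assumptions and the algorithm, Section 3 proves the upper bound, and Section 4 proves the lower bound. Section 5 concludes.

\medskip\noindent\textbf{Notations.} Norms are Euclidean or spectral, $t_+=\max\{t,0\}$, $1/0=\infty$, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p_0$ in Section 3 and are absolute in Section 4.

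\subsection{Related works}

Probabilistically accurate models were introduced for trust-region methods in \cite{BSV}; see \cite{BCS} for a recent survey of inexact oracles. With exact function values, the condition $p>1/2$ can be dropped by unbalancing the parameter updates \cite{GRVZ}.

Function estimates that may fail arbitrarily appear in the trust-region analyses \cite{CMS,BCMS}, where the probabilities must be sufficiently close to one. Other results restrict the size of the errors in $f$. They are bounded deterministically in \cite{BGMT}. They are subexponential in \cite{SX1}, which proves first- and second-order bounds of order $\epsilon^{-3/2}$ for cubic regularisation when $p>1/2$, with a factor of order at least $1/(2p-1)$. This is the closest second-order result to ours. The first-order framework of \cite{SX2} allows $p<1/2$, provided that the errors in $f$ have bounded moments. We know of no earlier lower bound showing that a constant failure probability forces a factor such as \eqref{phi}.

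Several ingredients are borrowed. Replacing a majority vote by a short list of candidates is the idea of list-decodable estimation \cite{CSV}, applied to stationary points under oblivious noise in \cite{DKPT}. Our backtracking walk adapts the noisy search of Feige, Raghavan, Peleg and Upfal \cite{FRPU}. The restart rule, and the heavy-tailed distribution that shows it to be optimal, are related to the universal restart theory of Luby, Sinclair and Zuckerman \cite{LSZ}. Our hard functions reveal one coordinate at a time, as do the chains of \cite{CDHS}, but they are built on a tree.

\subsection{Contributions}

\begin{itemize}
\item For every $p_0>1/3$ and $p\ge p_0$, we give a method that reaches a point satisfying \eqref{target} with $O(T\varphi(p,T))$ models in expectation (Theorem \ref{upper}). The constant depends only on $p_0$. The pole at $p=1/2$ is thus replaced by the square root of its logarithm, with no assumption on the size of the errors.
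\item For every $p\in(0,1]$, we prove that every randomised method needs $\Omega(T\varphi(p,T))$ models in expectation (Theorem \ref{lower}). In particular, the order $\epsilon^{-3/2}$ is out of reach for all $p\le1/2$.
\end{itemize}
Unlike the method of \cite{BG}, ours knows $L$, $\Delta$ and $p$, and its accuracy requirements are fixed in terms of $\epsilon$. The upper bound also covers first-order points. The lower bound uses both conditions in \eqref{target}.

\section{A stochastic cubic regularisation algorithm with inexact function and derivative evaluations}

\begin{assumption}\label{assf}
The function $f$ in \eqref{problem} is twice continuously differentiable, $f(x_0)-\inf f\le\Delta$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.
\end{assumption}

\subsection{Main assumptions on the random models}

A \emph{model} at $x$ is a triple $m=(v,g,B)$ formed by a number, a vector and a symmetric matrix. We write $v(m)$ for its first component. A method calls an oracle at points $X_1,X_2,\dots$ and receives one model per call. It has no other access to $f$. It may make random draws, each independent of all that precedes it. Let $\mathcal F_{k-1}$ be the $\sigma$-algebra of everything that happens before the $k$-th answer, including the choice of $X_k$.

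\begin{defn}[Accurate model]
Let $r=\frac1{12}\sqrt{\epsilon/L}$. A model $(v,g,B)$ at $x$ is \emph{accurate} if
\[
|v-f(x)|\le\tfrac13Lr^3,\qquad\|g-\nabla f(x)\|\le\tfrac13Lr^2,\qquad\|B-\nabla^2f(x)\|\le\tfrac13Lr.
\]
\end{defn}

\begin{assumption}\label{assp}
For every $k$, the event $I_k$ that the $k$-th answer is accurate satisfies $\Pr(I_k\mid\mathcal F_{k-1})\ge p$.
\end{assumption}

A point satisfying \eqref{target} is called \emph{critical}. As in \cite{CS,BG}, complexity is measured by a hitting time,
\[
N_\epsilon=\inf\{k\ge1\mid X_k\text{ is critical}\}.
\]
It counts all calls, including repeated calls at the same point. We say that a procedure \emph{hits} if it calls the oracle at a critical point.

In Sections 2 and 3 we replace $f$ by $f(x_0+r\,\cdot)/(Lr^3)$, rescale the models accordingly, and still write $x_0$ for the initial point. The Hessian is then $1$-Lipschitz, the initial gap is at most $\Gamma=1728\,T$, and $x$ is critical when $\|\nabla f(x)\|\le144$ and $\nabla^2f(x)\succeq-12I$. Set
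\[
\J f(x)=(f(x),\nabla f(x),\nabla^2f(x)),\qquad|(v,g,B)|=\max\{|v|,\|g\|,\|B\|\}.
\]
A model $m$ at $x$ is now accurate if $|m-\J f(x)|\le1/3$. We call $m$, or the pair $(x,m)$, \emph{faithful} if $|m-\J f(x)|\le1$.

\subsection{The algorithm}

We use three elementary operations.

\medskip\noindent\emph{Step.} For $m=(v,g,B)$, let $s^*$ be a global minimiser of $g^Ts+\frac12s^TBs+\frac{10}3\|s\|^3$, and set $s(m)=s^*/\max\{1,\|s^*\|\}$.

\medskip\noindent\emph{List from $k$ samples.} Call the oracle $k$ times at $x$. As long as some remaining answer has more than $k/3$ remaining answers within distance $2/3$, put it on the list and delete those answers. The list has at most two members. It is \emph{sound} if one of them is faithful.

\medskip\noindent\emph{Walk with level $u$ and decrement $\delta$.} A walk keeps a stack of points $y_0,\dots,y_d$, initially with $d=0$. A move uses an estimate $e$ of $f(y_d)$. If $e\le u-d\delta$, it pushes a proposed point. Otherwise it removes $y_d$, unless $d=0$.

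\medskip
Fix $p_0\in(1/3,1]$, assume $p\ge p_0$, and let $\gamma=(p_0-1/3)/2$. The main procedure seeks a decrease $R\ge R_0$, where $R_0$ is a sufficiently large constant depending on $p_0$. Its parameters are
\begin{equation}\label{param}
\begin{gathered}
a=\frac1{\sqrt{\log R}},\qquad\mu=\big\lceil\gamma^{-2}\sqrt{\log R}\,\big\rceil,\qquad M=\lceil2\gamma^{-2}\log R\rceil,\qquad W=M^2,\qquad\ell=\frac{\gamma W}2,\\
t_0=2W^5,\qquad j_0=W^4,\qquad j_{\max}=\lceil R/\ell\rceil,\qquad\pi_j=\Big(\frac{j_0+j}{j_0+1}\Big)^{a-1}.
\end{gathered}
\end{equation}
We take $R_0\ge8$ so large that $W\ge4$, $\ell\ge2$ and $(j_0+1)\ell\le R$.

Given a pair $(y,m)$ with $m=(v,g,B)$, let $q(z)=v+g^T(z-y)+\frac12(z-y)^TB(z-y)$. A model $m'$ at $z$ is \emph{compatible} with the pair if $|m'-\J q(z)|\le W^3$. The next procedure exploits a dichotomy. If few answers are incompatible, then $m$ cannot be far from the truth. If many are, and $m$ is faithful, then the accurate answers form a majority among the compatible ones.

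\begin{algo}[Block from a pair $(y,m)$]\label{block}\leavevmode
\begin{description}
\item[Step 1: Filtered walk.] Start a walk at $y$ with level $v(m)+2$ and decrement $1$. Repeat $W$ times: call the oracle at the top point $z$; ignore the answer $m'$ if it is incompatible; otherwise make a move with estimate $v(m')$ and proposed point $z+s(m')$. Finally, call the oracle once at the top point.
\item[Step 2: Check on the ignored answers.] If at most $W/3$ answers were ignored, \emph{confirm} $y$ and stop.
\item[Step 3: Probing.] Draw $M$ points of the stack, uniformly and independently, and form a list from $M$ samples at each. If some list has two compatible members, \emph{confirm} $y$ and stop.
\item[Step 4: Update.] If the list at some point $z$ has a compatible member $m'$ with $v(m')\le v(m)-\ell$, replace $(y,m)$ by $(z,m')$. Otherwise discard the pair.
\end{description}
\end{algo}

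\begin{algo}[Cubic regularisation with random restarts]\label{main}\leavevmode
\begin{description}
\item[Step 0: Initialisation.] A point $x$, a number $v_0$ and $R\ge R_0$ are given. Set $v=v_0$.
\item[Step 1: Initial descent.] Form a list from $\mu$ samples at $x$. Let $P$ consist of the pairs $(x,m)$ with $m$ on the list and $v(m)\le v+1$. For $t=1,\dots,t_0$:
\begin{itemize}
\item for each $(y,m)\in P$, form a list from $\mu$ samples at $y+s(m)$ and retain its members of value at most $v+1-t$;
\item if some list retains two members, let $P$ consist of the two pairs from one such list; otherwise let $P$ consist of all retained pairs.
\end{itemize}
Set $j=1$.
\item[Step 2: Round $j$.] Apply Algorithm \ref{block} to each pair in $P$.
\item[Step 3: Acceptance.] If a point $y$ was confirmed, set $x=y$ and decrease $v$ by $(j_0+j)\ell$. In that case, return $x$ if $v\le v_0-R$, and go to Step 1 otherwise.
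\item[Step 4: Restart test.] If $j=j_{\max}$, return the points of $P$, or $x$ if $P$ is empty. Otherwise, with probability $\pi_{j+1}/\pi_j$ increase $j$ by one and go to Step 2, and with the remaining probability go to Step 1.
\end{description}
\end{algo}

The set $P$ never has more than two elements. An execution of Step 1, together with the rounds that follow it, is called a \emph{trial}.

\section{Complexity analysis of the algorithm}

All probability bounds in this section hold conditionally on the past at the start of the procedure concerned.

\subsection{Existing and preliminary results}

By Assumption \ref{assp} and the Azuma--Hoeffding inequality, for $k$ consecutive calls,
\begin{equation}\label{azuma}
\Pr\big(\text{fewer than }(\tfrac13+\gamma)k\text{ answers are accurate}\big)\le e^{-2\gamma^2k}.
\end{equation}

\begin{lemma}\label{list}
A list from $k$ samples is sound with probability at least $1-e^{-2\gamma^2k}$.
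\end{lemma}
\begin{proof}
Suppose that more than $k/3$ answers are accurate. They lie within $2/3$ of each other, so the construction cannot stop before one of them is deleted. The list member that deletes it lies within $2/3+1/3$ of $\J f(x)$. Now use \eqref{azuma}.
\end{proof}

\begin{lemma}\label{step}
If $(x,m)$ is faithful, then either $x+s(m)$ is critical or $f(x+s(m))\le v(m)-2$.
\end{lemma}
\begin{proof}
A global minimiser of the cubic model satisfies $(B+\lambda I)s^*=-g$ and $B+\lambda I\succeq0$, with $\lambda=10\|s^*\|$ \cite[Theorem 3.1]{CGT}. Write $s=s(m)$. If $\|s^*\|\le1$, Taylor's theorem gives
\[
\|\nabla f(x+s)\|\le\|g+Bs\|+\tfrac52\le\tfrac{25}2,\qquad\nabla^2f(x+s)\succeq B-2I\succeq-12I.
\]
Otherwise $s=\tau s^*$ with $\tau=1/\|s^*\|<1$, and
\[
g^Ts+\tfrac12s^TBs=-\big(\tau-\tfrac12\tau^2\big)(s^*)^T(B+\lambda I)s^*-\tfrac12\lambda\le-5.
\]
Hence $f(x+s)\le v(m)-5+1+1+\frac12+\frac16\le v(m)-2$.
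\end{proof}

In a walk, call the entry $y_d$ \emph{good} if $f(y_d)\le u-1-d\delta$. Call a move \emph{regular} if $|e-f(y_d)|\le1$ and the point pushed, if any, has function value at most $e-1-\delta$.

\begin{lemma}\label{walk}
Suppose that $y_0$ is good. After $k_1$ regular moves and $k_2$ other moves, at least $k_1-k_2$ of the entries $y_1,\dots,y_d$ are good.
\end{lemma}
\begin{proof}
A regular move with $e\le u-d\delta$ pushes a good entry. A regular move with $e>u-d\delta$ has $f(y_d)>u-1-d\delta$, so $d\ge1$ and the move removes an entry that is not good. Consider the number of good entries minus the number of other entries among $y_1,\dots,y_d$. It increases by one at each regular move and decreases by at most one at any other move.
\end{proof}

\begin{lemma}\label{blocklemma}
A block makes at most $3W$ calls. Outside an event of probability at most $R^{-2}$, called its failure, the following statements hold.
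\begin{itemize}
\item[(i)] If $y$ is confirmed, then $f(y)\le v(m)+W^5$.
\item[(ii)] If $(y,m)$ is faithful, then the block hits, or confirms $y$, or replaces $(y,m)$ by a faithful pair.
\end{itemize}
\end{lemma}
\begin{proof}
The number of calls is at most $W+1+M^2\le3W$. Every point pushed is also called, and all of them lie within distance $W$ of $y$. We define the failure as the union of three events:
\begin{itemize}
\item fewer than $(\frac13+\gamma)W$ of the first $W$ answers are accurate;
\item a list in Step 3 is not sound;
\item the stack has at least $\gamma W$ good entries of index at least $\gamma W$, and Step 3 is executed but draws none of them.
\end{itemize}
Since the stack has at most $2W$ entries and $\gamma\le1/3$, the probability of failure is at most $(M+1)R^{-4}+(1-\gamma/2)^M\le(M+1)R^{-4}+R^{-3}$. This is at most $R^{-2}$ for $R_0$ large. Assume that no failure occurs.

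(i) Whether $y$ is confirmed in Step 2 or in Step 3, some faithful model at some point $z$ is compatible. Thus $|\J(f-q)(z)|\le W^3+1$. The Hessian of $f-q$ is $1$-Lipschitz, so
\[
f(y)-v(m)\le(W^3+1)\big(1+W+\tfrac12W^2\big)+\tfrac16W^3\le W^5.
\]

(ii) For $\|z-y\|\le W$ we have $|\J(f-q)(z)|\le1+W+\frac12W^2+\frac16W^3\le W^3-1$. Hence every faithful model is compatible. Suppose that the block neither hits nor confirms $y$. By Lemma \ref{step}, each accurate answer produces a regular move, so there are at least $(\frac13+\gamma)W$ regular moves. More than $W/3$ answers are ignored, so there are fewer than $(\frac13-\gamma)W$ other moves. The entry $y_0$ is good, and Lemma \ref{walk} gives at least $2\gamma W$ further good entries. At least $\gamma W$ of them have index at least $\gamma W$, and Step 3 draws one of these. The faithful member of its list has value at most $v(m)+2-\gamma W\le v(m)-\ell$. Step 4 therefore replaces the pair. Each list has exactly one compatible member, which is faithful, so the new pair is faithful.
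\end{proof}

\subsection{Bound on the expected number of calls}

The restart rule makes the cost of a trial proportional to the decrease that the trial claims, whatever the oracle does.

\begin{lemma}\label{cost}
For any input, Algorithm \ref{main} makes at most $CR\sqrt{\log R}$ calls in expectation, and the expected number of trials is at most $3R/((j_0+1)\ell)$.
\end{lemma}
\begin{proof}
Say that a trial is completed in round $j$ if it confirms a point in that round, or if it executes that round and $j=j_{\max}$. Let $Y=(j_0+j)\ell$ in this case, and $Y=0$ if the trial is abandoned in Step 4. Let $\rho_j$ be the probability that round $j$ is executed, and $\eta_j$ the probability of completion in round $j$. Then $\rho_1=\pi_1=1$, $\eta_{j_{\max}}=\rho_{j_{\max}}$ and $\rho_{j+1}=(\rho_j-\eta_j)\pi_{j+1}/\pi_j$. Therefore
\begin{equation}\label{rho}
\frac{\rho_j}{\pi_j}=\sum_{i\ge j}\frac{\eta_i}{\pi_i},\qquad\sum_{i\ge1}\frac{\eta_i}{\pi_i}=1,\qquad\rho_j\le\pi_j.
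\end{equation}
By \eqref{param} and comparison with $\int_0^{j_0+i}t^{a-1}dt$,
\[
\pi_i(j_0+i)\ge j_0+1,\qquad\sum_{j\le i}\pi_j\le\frac{\pi_i(j_0+i)}a.
\]
Together with \eqref{rho}, these inequalities give
\begin{equation}\label{EY}
\E[Y]=\ell\sum_i\eta_i(j_0+i)\ge(j_0+1)\ell,\qquad
\sum_j\rho_j=\sum_i\frac{\eta_i}{\pi_i}\sum_{j\le i}\pi_j\le\frac{\E[Y]}{a\ell}.
\end{equation}
Step 1 makes at most $3t_0\mu=12\mu j_0\ell/\gamma$ calls, and a round makes at most $6W=12\ell/\gamma$. The expected cost of the trial is thus at most $(12/\gamma)(\mu+1/a)\E[Y]$.

In every realisation, the sum of $Y$ over all trials is at most $R+(j_0+j_{\max})\ell\le3R$. By the tower property, the sum of the conditional expectations of $Y$ over the executed trials has expectation at most $3R$. Both claims follow, the second from the first inequality in \eqref{EY}.
\end{proof}

\subsection{Bound on the probability of a wrong output}

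\begin{lemma}\label{correct}
Suppose that the input of Algorithm \ref{main} satisfies $f(x)\le v_0$. With probability at least $9/10$, the algorithm hits or returns at most two points, one of which has function value at most $v_0-R$.
\end{lemma}
\begin{proof}
Suppose that the algorithm does not hit and that no block fails. A pair entering round $j$ has value at most $v+1-t_0-(j-1)\ell$. If its point $y$ is confirmed, Lemma \ref{blocklemma}(i) and $t_0\ge W^5+1+(j_0+1)\ell$ give $f(y)\le v-(j_0+j)\ell$. Hence $f(x)\le v$ holds throughout, and an output of Step 3 is correct.

Now consider a trial in which all lists of Step 1 are sound. Initially $P$ contains a faithful pair, because $f(x)\le v$. This property is preserved as $t$ increases. Indeed, a list that retains two members retains its faithful member. If no list retains two, Lemma \ref{step} shows that the faithful pair in $P$ has a retained faithful successor. By Lemma \ref{blocklemma}(ii), the property is also preserved by each round without confirmation. If this trial returns in Step 4, its faithful pair has function value at most $v+2-t_0-j_{\max}\ell\le v_0-R$.

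It remains to bound two probabilities. By Lemmas \ref{blocklemma} and \ref{cost}, some block fails with probability at most $C\sqrt{\log R}/R$. Next, a given trial has an unsound list in Step 1 with probability at most $(2t_0+1)e^{-2\sqrt{\log R}}$. Conditionally on Step 1, by \eqref{rho}, it reaches round $j_{\max}$ with probability at most
\[
\pi_{j_{\max}}\le\frac{(j_0+1)\ell}R\,R^a=\frac{(j_0+1)\ell}R\,e^{\sqrt{\log R}}.
\]
Multiplying by the expected number of trials, the probability that both events occur in some trial is at most $3(2t_0+1)e^{-\sqrt{\log R}}$. Since $t_0\le C\log^{10}R$, the two bounds add up to at most $1/10$ for $R_0$ large.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{upper}
Let $1/3<p_0\le p\le1$ and $T\ge2$. There is a method such that, in every dimension and under Assumptions \ref{assf} and \ref{assp},
\[
\E[N_\epsilon]\le C\,T\,\varphi(p,T),
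\]
where $C$ depends only on $p_0$.
\end{theorem}
\begin{proof}
It suffices to describe a run from $x_0$ that costs at most $CT\varphi(p,T)$ calls in expectation and hits with probability at least $1/2$. The method repeats this run.

\emph{Case 1: $p\le1/2$ or $(2p-1)^{-2}>T$.} Here $\varphi(p,T)^2\ge\frac12\log T$. Let $R=\max\{R_0,\Gamma+3\}$. Form a list at $x_0$ from $\lceil2\gamma^{-2}\rceil$ samples, and run Algorithm \ref{main} from $x_0$ with $v_0=v(m)+1$ for each member $m$. For a faithful member, $f(x_0)\le v_0$ and $v_0-R<\inf f$. By Lemmas \ref{list} and \ref{correct}, the run hits with probability at least $4/5$. Lemma \ref{cost} bounds its cost.

\emph{Case 2: $p>1/2$ and $(2p-1)^{-2}\le T$.} Let $R=\max\{R_0,(2p-1)^{-2}\}$. We estimate a function value by the median of the values of $\lceil10R\rceil$ models. By the Azuma--Hoeffding inequality, the error exceeds $1$ with probability at most $e^{-5}<0.01$.

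Start a walk at $x_0$ with decrement $\delta=R-4$ and with level $u$ equal to an estimate of $f(x_0)$ plus $2$. A move takes a fresh estimate $e$ of $f(y_d)$. If it must push a point, it runs Algorithm \ref{main} from $y_d$ with $v_0=e+1$, estimates the values of the returned points, and pushes the point with the smaller estimate. When these estimates are within $1$ and the output is correct, the new value is at most $e+3-R=e-1-\delta$. Each move therefore hits or is regular with conditional probability at least $0.87$.

Make $k=100+\lceil2(\Gamma+2)/\delta\rceil$ moves. With probability at least $0.99-e^{-2(0.12)^2k}>0.9$, we have $f(x_0)\le u-1\le f(x_0)+2$ and at least $3k/4$ moves hit or are regular. If none of them hits, Lemma \ref{walk} gives a good entry of index at least $k/2$. Its value would be at most $f(x_0)+2-k\delta/2<\inf f$, which is impossible. The expected cost of the run is at most $CkR\sqrt{\log R}\le CT\varphi(p,T)$.
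\end{proof}

The factor $\varphi$ is caused by the function values. If $f$ could be evaluated exactly, one would accept $x+s(m)$ whenever it decreases $f$ by at least $1$, and Lemma \ref{step} would give $O(T/p)$ calls in expectation.

\section{A matching lower bound}

We first turn a search on a tree into a smooth minimisation problem, and then construct a random tree and an oracle for it. The notation of this section is independent of \eqref{param}.

\subsection{Smooth functions associated with a tree}

Consider the rooted tree of depth $H$ in which every node that is not a leaf has $2D$ children. Write $w\preceq u$ if $w$ is $u$ or an ancestor of $u$. A vector $x$ has one coordinate $x_u$ for each node other than the root $o$, and we set $x_o=6$. An \emph{instance} consists of a set $\A$ of nodes that contains $o$ and is closed under taking ancestors, together with a child $c(u)\in\A$ for each $u\in\A$ that is not a leaf.

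Fix a smooth function $V$ on $\mathbb{R}$ with the following properties:
\begin{itemize}
\item $V(t)=t^2/2$ for $t\le1$, $V'(t)\le t$ for all $t$, and $V'(t)=t$ for $t\ge6$;
\item $V'>0$ on $[1,2)$, $V''(2)<0$, $V'<0$ on $(2,5]$, and $V(3)<0$.
\end{itemize}
Fix also a smooth $U\le V$ that equals $V$ outside $(-1,3)$ and has $U'<0$ on $(-\infty,5]$. This is possible because $V\ge0$ on $[-1,2]$ and $V$ decreases to a negative value on $[2,3]$. Thus $V$ has a barrier at $2$, and $U$ has none. The functions
\[
h(t)=t^2/2-V(t),\qquad\omega(t)=V(t)-U(t)
\]
are nonnegative and bounded, with bounded derivatives. Choose $\kappa\in(0,1/8)$ so that
\begin{equation}\label{kappa}
U'<-\kappa\text{ on }(-\infty,5],\qquad V''(t)<-\kappa\text{ whenever }t\in[1,3]\text{ and }|V'(t)|\le\kappa.
\end{equation}
Let $\psi$ and $\chi$ be smooth and monotone, with $\psi=0$ on $(-\infty,4]$, $\psi=1$ on $[5,\infty)$, $\chi=1$ on $(-\infty,1/8]$ and $\chi=0$ on $[1/4,\infty)$.

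We use three sums of squared coordinates. The sum $M_u$ runs over $u$ and its descendants. The sum $S_u$ runs over the siblings of $u$ and their descendants. The sum $Q_u$ runs over the strict descendants of $u$ except the single node $c(u)$. Define
\[
\Pi_u(x)=\prod_{o\ne w\preceq u}\chi(S_w/M_w),\qquad P_u(x)=\psi(x_u)\,\chi(Q_u)\,\omega(x_{c(u)}),
\]
with $P_u=0$ at the leaves, and
\begin{equation}\label{F}
F(x)=\frac12\|x\|^2-\sum_{u\in\A\setminus\{o\}}\Pi_u(x)h(x_u)-\sum_{u\in\A}\Pi_u(x)P_u(x).
\end{equation}
The terms indexed by $u$ are taken to be zero when $x_u<1$. When $x_u>0$, all their denominators are positive, so $F$ is smooth. The factors $\Pi_u$ prevent two branches from contributing at the same point, while $P_u$ removes the barrier in the coordinate $c(u)$.

Call $u$ \emph{lit} at $x$ if $x_u\ge1$ and $S_w\le M_w/2$ for all $o\ne w\preceq u$. The root is always lit. Two siblings cannot both satisfy $M_w\ge1$ and $S_w\le M_w/2$, so the lit nodes lie on one path. Let $y(x)$ be the deepest lit node, and $z(x)$ the deepest lit node whose coordinate is at least $4$. These notions do not depend on the instance.

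\begin{lemma}\label{local}
The terms of \eqref{F} indexed by nodes that are not lit vanish near $x$. So do all terms of the last sum, except possibly that of $z(x)$, and this one vanishes too unless $y(x)$ is $z(x)$ or a child of $z(x)$. Hence $\J F(x)$ is determined by the lit nodes that belong to $\A$ and, if the exceptional term is present, by $c(z(x))$.
\end{lemma}
\begin{proof}
If $u$ is not lit, either $x_u<1$ or a factor of $\Pi_u$ vanishes near $x$. If $u$ is lit and $P_u$ does not vanish identically near $x$, then $x_u\ge4$, $x_{c(u)}\le3$ and $Q_u\le1/4$. So $u=z(x)$, and no strict descendant of $u$ other than $c(u)$ is lit.
\end{proof}

\begin{lemma}\label{smooth}
There is an absolute constant $L_0\ge1$ such that, for every instance, $\nabla^2F$ is $L_0$-Lipschitz and $F(0)-\inf F\le L_0H$.
\end{lemma}
\begin{proof}
The second claim follows from $F(0)\le0$ and Lemma \ref{local}. For the first, it suffices to bound the third derivative of $F$ at any $x$ along any unit vector $d$.

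Let $w_1,\dots,w_m$, in order of increasing depth, be the nodes $o\ne w\preceq y(x)$ with $S_w\ge M_w/8$. All other factors $\chi(S_w/M_w)$ on this path equal $1$ near $x$. Write $m_i=M_{w_i}$. Then
\[
m_i\ge m_{i+1}+S_{w_{i+1}}\ge\tfrac98m_{i+1}\quad(i<m),\qquad m_i\ge1\quad(i\le m).
\]
The factor of $w_i$ is a function of the ratio of two squared norms. By homogeneity, its $k$-th derivative is at most $Cm_i^{-k/2}$ in absolute value for $k\le3$, independently of the dimension. By the geometric decay of the $m_i$, the same bounds hold for the product $E_i$ of the first $i$ factors. Set $E_0=1$.

Group the lit nodes of $\A$ according to the number $i$ of nodes $w_1,\dots,w_m$ on their path from the root. Near $x$,
\[
F=\tfrac12\|\cdot\|^2-\sum_{i=0}^mE_iG_i,
\]
where $G_i$ is the sum of the terms $h(x_u)$ and $P_u$ of group $i$. For $i\ge1$, this group has at most $m_i$ nodes. The terms $h(x_u)$ involve distinct coordinates. At most one term $P_u$ is present over all groups, and its derivatives are bounded by absolute constants. Consequently, along $d$,
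\[
|G_i|\le Cm_i,\quad|G_i'|\le Cm_i^{1/2},\quad|G_i''|\le C\quad(i\ge1),\qquad\sum_{i=0}^m|G_i'''|\le C.
\]
Leibniz's rule gives $|F'''|\le C+C\sum_{i\ge1}m_i^{-1/2}\le C$.
\end{proof}

\begin{lemma}\label{critical}
If $\|\nabla F(x)\|\le\kappa$ and $\nabla^2F(x)\succeq-\kappa I$, then some node of $\A$ of depth $H$ is lit at $x$.
\end{lemma}
\begin{proof}
Let $u$ be the deepest lit node in $\A$. Near $x$, only lit nodes on the path to $u$ contribute to the sums in \eqref{F}.

(a) \emph{Every $o\ne w\preceq u$ has $S_w<M_w/8$.} Otherwise, take the shallowest $w$ that fails. Let $Z$ be the restriction of $x$ to the coordinates counted in $S_w$. The ratio factors above $w$ are locally constant, and those below $w$ do not involve $Z$. The factor of $w$ and all factors $\chi(Q_v)$ are nonincreasing along $Z$. A factor $\omega(x_{c(v)})$ involves $Z$ only if $v$ is the parent of $w$ and $c(v)\ne w$. In that case $Q_v\ge x_u^2\ge1$, and $P_v$ vanishes near $x$. All factors being nonnegative, $\nabla F(x)^TZ\ge\|Z\|^2$. Thus $\|\nabla F(x)\|\ge\sqrt{S_w}\ge8^{-1/2}>\kappa$, a contradiction. Hence all contributing $\Pi_v$ equal $1$ near $x$.

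(b) \emph{No lit $w\in\A$ has $x_w\in[3,5]$.} For such a node, the terms $P_v$ of its ancestors have zero derivative in $x_w$, and $P_w$ is nondecreasing in $x_w$. So $\partial F/\partial x_w\le V'(x_w)=U'(x_w)<-\kappa$.

(c) \emph{$Q_v\le\kappa^2$ if $v=u$ is not a leaf, and also if $c(v)=u$ and $x_u<4$.} In both cases, the coordinates counted in $Q_v$ enter $F$ near $x$ only through $\frac12\|x\|^2$ and factors $\chi(Q_w)$. The argument of (a) gives $\sqrt{Q_v}\le\|\nabla F(x)\|$.

(d) \emph{$x_u>5$.} Otherwise $x_u\in[1,3)$ by (b), and $P_u$ vanishes near $x$. Apart from $h(x_u)$, the only term of the sums that can depend on $x_u$ is $P_v$, where $v$ is lit and $c(v)=u$. Its coefficient $\psi(x_v)\chi(Q_v)$ does not involve $x_u$ and equals $0$ or $1$, by (b) and (c). As a function of $x_u$ alone, $F$ is therefore locally $V$ or $U$ plus a constant. Both alternatives contradict \eqref{kappa}.

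Finally, suppose that $u$ is not a leaf. By (c), $Q_u\le\kappa^2$. Then $x_{c(u)}<1$, since otherwise $c(u)$ would be lit. By (d), $\psi(x_u)=1$ and the terms $P_v$ of the ancestors of $u$ vanish near $x$. Hence $\partial F/\partial x_{c(u)}=U'(x_{c(u)})<-\kappa$, a contradiction.
\end{proof}

\subsection{The random instance and the oracle}

An oracle satisfying Assumption \ref{assp} for $p=1/2$ also satisfies it for smaller $p$, so we take $p\ge1/2$. Let $\nu\ge2$ be an integer, set $I=3\nu^2$, $K=2^I$ and $\lambda=1-1/\nu$, and suppose that
\begin{equation}\label{K}
K\le\min\Big\{\frac H2,\frac1{4(2p-1)}\Big\}.
\end{equation}
Consider the distribution
\begin{equation}\label{prior}
\Pr(\ell=2^i)=\frac{\lambda^{i+1}}\nu\quad(0\le i<I),\qquad\Pr(\ell=\infty)=\frac1\nu+\lambda^{I+1}.
\end{equation}
Since $\lambda^{I+1}\le e^{-3\nu}\le4^{-\nu}/\nu$, we have $\Pr(\ell=\infty)\le2/\nu$.

We build the instance in the infinite tree and then truncate it at depth $H$. Certain nodes are \emph{junctions}, starting with the root. At each junction $v$ we draw, independently:
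\begin{itemize}
\item a length $\ell_v$ from \eqref{prior};
\item a \emph{corridor} $a_1,a_2,\dots$, where $a_0=v$ and $a_k$ is uniform among the first $D$ children of $a_{k-1}$;
\item a \emph{side node} $b$, uniform among the last $D$ children of $v$.
\end{itemize}
The side node always belongs to $\A$ and is a junction. If $\ell_v<\infty$, the corridor is \emph{real}: the nodes $a_1,\dots,a_{\ell_v}$ belong to $\A$, $c(a_{k-1})=a_k$ for $k\le\ell_v$, and $a_{\ell_v}$ is a junction. If $\ell_v=\infty$, the corridor is \emph{fake}: its nodes are outside $\A$, and $c(v)=b$.

We first define an auxiliary process, which maintains a set of \emph{disclosed} nodes. Initially only the root is disclosed. A junction is \emph{open} from its disclosure until it is closed. A call at $x$ is charged to at most one junction. If the path to $y(x)$ contains a disclosed corridor node of an open junction $v$, the call is charged to $v$. This $v$ is unique, because no junction below such a node has been disclosed. Otherwise, the call is charged to $z(x)$ if that node is an open junction. The $k$-th call charged to $v$ has the following effects.
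\begin{enumerate}
\item The node $a_k$ is disclosed.
\item A signal, ``real'' or ``fake'', is drawn. If the corridor is real and $k\le\nu$, the signal is ``real''. In every other case it is correct with probability $p$, using a fresh draw.
\item The junction is closed if $k=\ell_v$, or if $k\le\nu$ and the signal is ``fake''.
\item The side node is disclosed if $k=\nu$ or the junction is closed.
\end{enumerate}
The answer is $\J F(x)$, computed through Lemma \ref{local} as if the signal, if any, were correct, and as if every lit node undisclosed before the call were outside $\A$.

The \emph{record} consists of the draws of the method, the disclosed nodes, the signals and the lengths of the closed junctions. A call is a \emph{guess} if, before the call, the path to $y(x)$ contains an undisclosed node of $\A$.

\begin{lemma}\label{oracle}
In the auxiliary process, each answer is a function of the updated record. It equals $\J F(x)$ unless the call is a guess or its signal is wrong. Given the record, each call is a guess with probability at most $1/D$.
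\end{lemma}
\begin{proof}
The record decides membership in $\A$ for all disclosed nodes except the corridor nodes of open junctions. If the path to $y(x)$ meets such a corridor, the signal decides its status. In that case, by Lemma \ref{local}, $c(z(x))$ is needed only if $z(x)$ is the charged junction or one of its previously disclosed corridor nodes. If the path meets no such corridor and $c(z(x))$ is needed, then it is in the record unless $z(x)$ is an open junction, which is then charged. Under the signal ``real'', the required child is among $a_1,\dots,a_k$. Under the signal ``fake'', it is the side node, which is disclosed by rules 3 and 4. This proves the first two claims.

For a guess, the first undisclosed node on the path must be the next corridor node or the side node of an open junction. Undisclosed child indices are uniform and independent of the record, and corridor and side nodes use disjoint sets of $D$ children. This proves the last claim.
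\end{proof}

The actual oracle follows the auxiliary process until the first guess, and answers that call and all later calls exactly. By Lemma \ref{oracle}, for every fixed choice of the lengths, corridors and side nodes, each answer is \emph{exact} with conditional probability at least $p$.

\subsection{Bound on the expected depth reached}

After $N$ calls of the auxiliary process, let $k_v$ be the number of calls charged to $v$, and set
\[
G=\sum_{v\text{ closed},\ \ell_v<\infty}\ell_v\;+\;\big|\{v:k_v\ge1,\ \ell_v=\infty\}\big|\;+\;\big|\{v:k_v\ge\nu\}\big|.
\]

\begin{lemma}\label{gain}
Every disclosed node of $\A$ has depth at most $G+K$, and $\E[G]\le9N/\nu$.
\end{lemma}
\begin{proof}
The path to a disclosed junction leaves each earlier junction $v$ in one of two ways. If it follows the corridor, then $v$ is closed and contributes $\ell_v$ to $G$. If it passes through the side node, then $v$ contributes at least $1$, by rule 4. So disclosed junctions have depth at most $G$. Any other disclosed node of $\A$ lies at most $K$ levels below a disclosed junction.

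Since $\sum_vk_v\le N$, the third term of $G$ is at most $N/\nu$. Before the first call charged to $v$, the length $\ell_v$ is independent of the record. The second term therefore has expectation at most $2N/\nu$.

For the first term, condition on a record in which the next call is the $2^i$-th charged to an open junction $v$, with $i<I$. The likelihood of the record depends on $\ell_v$ only through the condition $\ell_v\ge2^i$ and the earlier signals at $v$. It is the same for all finite $\ell_v\ge2^i$. By \eqref{K}, $1-p\ge1/4$ and $p/(1-p)\le1+1/K$. The likelihood for $\ell_v=\infty$, divided by this common value, is thus at least
\[
(1-p)^\nu\Big(\frac{1-p}p\Big)^K\ge\frac{4^{-\nu}}e.
\]
The finite lengths $\ell_v\ge2^i$ have prior probability $\lambda^{i+1}-\lambda^{I+1}$, and $4^{-\nu}\Pr(\ell=\infty)\ge\lambda^{I+1}$. Bayes' rule gives
\[
\Pr(\ell_v=2^i\mid\text{record})\le\frac{\lambda^{i+1}/\nu}{\lambda^{i+1}-\lambda^{I+1}+\lambda^{I+1}/e}\le\frac e\nu.
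\]
Summing over the calls, the first term of $G$ has expectation at most
\[
\frac e\nu\,\E\Big[\sum_v\ \sum_{i:\,2^i\le k_v}2^i\Big]\le\frac{2eN}\nu.
\]
The claim follows from $2e+3<9$.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $c,T_0>0$ with the following property. Let $p\in(0,1]$ and $T\ge T_0$. For every randomised method there are a dimension $n$, a smooth function satisfying Assumption \ref{assf}, and an oracle whose answers are exact with conditional probability at least $p$, such that
\[
\E[N_\epsilon]\ge c\,T\,\varphi(p,T).
\]
\end{theorem}
\begin{proof}
Take $x_0=0$ and
\[
f(x)=\frac{L\varrho^3}{L_0}F(x/\varrho),\qquad\varrho=\frac{L_0}\kappa\sqrt{\frac\epsilon L},\qquad H=\Big\lfloor\frac{\kappa^3T}{L_0^3}\Big\rfloor,
\]
and rescale the answers accordingly. By Lemma \ref{smooth}, $f$ satisfies Assumption \ref{assf}. If $x$ satisfies \eqref{target}, then $x/\varrho$ satisfies the hypotheses of Lemma \ref{critical}. A hit therefore requires a lit node of $\A$ at depth $H$. As before, we may assume $p\ge1/2$, since $\varphi$ is constant for $p\le1/2$.

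Suppose first that \eqref{K} holds for some $\nu\ge2$, and take the largest such $\nu$. Then $\nu\ge c\,\varphi(p,T)$. Let $N=\lfloor\nu H/72\rfloor$ and $D=\nu H$. The actual and auxiliary processes agree until the first guess. If $N_\epsilon\le N$, then the auxiliary process either makes a guess within $N$ calls or discloses a node of $\A$ of depth $H$. The latter event forces $G\ge H-K\ge H/2$. Lemmas \ref{oracle} and \ref{gain}, with Markov's inequality, yield
\[
\Pr(N_\epsilon\le N)\le\frac ND+\frac{18N}{\nu H}\le\frac12.
\]
Thus $\E[N_\epsilon]\ge\nu H/144$ on average over the lengths, corridors and side nodes, and hence for some fixed choice of them.

If no such $\nu$ exists, then $\varphi(p,T)$ is bounded by an absolute constant. Let $\A$ be a single uniformly random path to depth $H$, take $D=2H$, and use the exact oracle. Disclose one further node of the path at each call. By Lemma \ref{local}, the disclosed nodes determine the answers until the first guess, and a guess occurs within $H$ calls with probability at most $1/2$. Without a guess, $N_\epsilon>H$. Hence $\E[N_\epsilon]\ge H/2$ for some path.
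\end{proof}

\section{Conclusion and perspectives}

Theorems \ref{upper} and \ref{lower} show that the minimax expected complexity of reaching \eqref{target} is $\Theta(T\varphi(p,T))$, uniformly for $p\ge p_0>1/3$. When function values may fail along with the derivatives, $p>1/2$ is necessary and sufficient for the deterministic order $\epsilon^{-3/2}$. The factors $1/(2p-1)$ of earlier analyses can nevertheless be replaced by $\sqrt{\log(1+1/(2p-1))}$, and crossing $p=1/2$ costs a factor of exact order $\sqrt{\log(1/\epsilon)}$. The constants of Algorithm \ref{main} are large, and we make no claim about its practical efficiency.

Three questions remain open. First, Lemma \ref{critical} does not exclude strict saddle points, so for first-order points and $1/3<p\le1/2$ we only locate the complexity between $T$ and $T\sqrt{\log T}$. Second, the oracle of Section 4 depends on the past, as the conditional assumption of \cite{CS,BG} permits. We do not know whether the factor $\varphi$ persists when the law of each answer depends only on the point called. Third, our lower bound uses a dimension at least exponential in $T$, and it would be interesting to know how far this can be reduced.

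\end{document}
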